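# Baire-typical shapes are determined among all measurable sets by their interpoint distance distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shape can be summarized by the law of the distance between two independent uniform points in it. Berrendero, Cuevas and Pateiro-López (2016) proved that this law determines the area within a class of planar sets satisfying a Steiner-type condition. We prove that, in every dimension $d\ge2$, it typically determines the whole set up to isometries and null sets, with no assumption on the competing set. "Typically" refers to Baire category in either of two spaces: the regular compact sets of diameter one with null boundary, under the metric used by those authors, and the measurable subsets of a bounded open set, under the distance in measure. Neither space imposes a bound on the perimeter. We also prove that ellipses sufficiently close to a disc, and prolate spheroids sufficiently close to a ball, are determined among all measurable sets.

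*Keywords:* Baire category, Covariogram, Identifiability, Interpoint distance, Shape analysis.

## 1. Introduction

Let $C\subset\mathbb R^d$, $d\geq 2$, have finite positive Lebesgue measure $\mu(C)$, and put $Y_C=|X_1-X_2|$, where $X_1,X_2$ are independent and uniform on $C$. The law of $Y_C$ is easy to simulate and does not depend on the position of $C$. It is therefore a convenient input for classifying images. Two figures with the same law, however, cannot be separated by any procedure based on it.

We call $C$ **identifiable** if every measurable set $D$ of finite positive measure with $Y_D\overset{d}{=}Y_C$ is congruent to $C$ up to a null set. The competitor $D$ need not be convex, connected, smooth or generic. Our question is how common identifiable sets are.

*Related literature*

For convex bodies the problem goes back to Blaschke. Mallows and Clark (1970) found two non-congruent convex polygons with the same law, and Caelli (1980) gave further counterexamples. So some sets are not identifiable.

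Berrendero, Cuevas and Pateiro-López (2016), henceforth BCP, proved in their Theorem 2 that planar sets of diameter one with "inner polynomial area" have different laws when their areas differ. The volume and perimeter of a general measurable set can in fact be read from its direction-averaged covariogram; see Galerne (2011). Balls are identifiable because they are the only maximizers of $\mathbb E\exp(-Y_C^2)$ at fixed volume (Lieb, 1977); see also O'Hara (2017).

Other uniqueness results compare members of a restricted class. Gates (1982) treated triangles and convex quadrilaterals, and Waksman (1985) generic convex polygons. The closest recent result is that of O'Hara (2026): a generic simple polygon, convex or not, is determined *among generic polygons*. Boutin and Kemper (2004) and Boutin et al. (2021) obtained generic uniqueness for finite point configurations and for certain Gaussian mixtures.

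*The purpose and contents of this paper*

Our main result, Theorem 1, says that the identifiable sets form a dense $G_\delta$ in the space of shapes of Section 2, and also for the distance in measure. For these sets the conclusion of BCP improves from equal area to congruence, in every dimension and against every measurable competitor.

Section 3 extends the problem to grey-level images, and Section 4 proves Theorem 1. The idea is to blur the boundary of a set, flatten the resulting image near many marked points, and print it in very fine stripes. The stripes force any competitor to have critical points at prescribed distances. A Sobolev estimate shows that few such points are available, and a counting argument then produces an isometry.

Section 5 uses a separate argument to give explicit identifiable sets: nearly circular ellipses and nearly spherical prolate spheroids (Theorem 2).

## 2. The space of shapes

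Let $\mathcal X$ be the family of compact sets $C\subset\mathbb R^d$ of diameter one with $C=\overline{\operatorname{int}C}$ and $\mu(\partial C)=0$. Following BCP, we use the metric
$$d_{HH}(C,D)=d_H(C,D)+d_H(\partial C,\partial D),$$
where $d_H$ is the Hausdorff distance. For $d=2$, the space $\mathcal X$ contains their class $\mathcal C_1$ for every choice of its constants. We do not impose their bound on the area of the parallel sets of $\partial C$. The next proposition shows that Baire's theorem applies in $\mathcal X$.

**Proposition 1.** *The space $\mathcal X$ is completely metrizable. If $C_n\to C$ in $\mathcal X$, then $\mu(C_n\triangle C)\to0$.*

*Proof.* Embed $\mathcal X$ by $C\mapsto(C,\partial C)$ in the complete space of pairs $(C,K)$ of non-empty compact sets. A ball missing the boundary of a set lies inside or outside that set. Hence the conditions $\operatorname{diam}C=1$ and $\partial C\subset K\subset C$ define a closed subspace. For the same reason, within this subspace a point of $C\setminus K$, or of $\mathbb R^d\setminus C$, keeps that property for nearby pairs.

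For each $m$, the following conditions are therefore open in the subspace: $\mu(K)<1/m$, and every point of $K$ is at distance less than $1/m$ from both $C\setminus K$ and $\mathbb R^d\setminus C$. They hold for all $m$ exactly on the image of $\mathcal X$. Thus $\mathcal X$ is a $G_\delta$ in a complete space.

Finally, if $d_{HH}(C,D)<\eta$, then $C\triangle D$ lies within $2\eta$ of the null compact set $\partial C$. □

## 3. The interpoint distance distribution

An *image* is a measurable function $f:\mathbb R^d\to[0,1]$ with bounded essential support and $\int f>0$. Put
$$k_f(r)=\frac1{|S^{d-1}|}\int_{S^{d-1}}\int f(x)f(x+re)\,dx\,de .$$
This function is continuous. We call $f$ and $g$ *equivalent*, and write $f\equiv g$, if $k_f=k_g$.

Equivalence means that $\iint w(|x-y|)f(x)f(y)\,dx\,dy$ is the same for $f$ and $g$, for every continuous $w$. It also means that $|\hat f|^2$ and $|\hat g|^2$ have the same mean on each sphere centred at the origin. Equivalent images thus share their integral, their $L^2$ and Sobolev norms, and the diameter of their support. They also share $\langle m(|\nabla|)f,f\rangle$ for every bounded radial Fourier multiplier $m(|\xi|)$. In particular, an image equivalent to a smooth image is smooth. An image equivalent to an indicator is an indicator, since $\int f(1-f)$ is preserved.

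The density of $Y_C$ is $|S^{d-1}|r^{d-1}k_{1_C}(r)/\mu(C)^2$, and $k_{1_C}(0)=\mu(C)$. So the law determines the volume, and
$$Y_C\overset d=Y_D\iff 1_C\equiv1_D .$$
A competitor of a bounded set is essentially bounded, because $\operatorname{ess\,sup}Y_D$ is its essential diameter.

Define
$$d_\mu(f,g)=\inf_\sigma\|f\circ\sigma-g\|_1,\qquad \omega(C)=\sup\{d_\mu(1_D,1_C):1_D\equiv1_C\},$$
where $\sigma$ runs over the isometries. The infimum is attained, so a bounded set $C$ is identifiable exactly when $\omega(C)=0$.

**Proposition 2.** *Let $f_n\equiv g_n$ be images supported in a fixed ball, and let $f_n$ converge weakly in $L^2$ to an image $f$. Then a subsequence of $g_n$ converges weakly to an image $g\equiv f$. If $f_n\to f$ strongly, the subsequence converges strongly. Consequently, on subsets of a fixed ball, $\omega$ is upper semicontinuous for convergence in measure.*

*Proof.* Take a weakly convergent subsequence. Double integrals against a continuous kernel pass to weak limits, so $g\equiv f$. In the strong case, $\|g_n\|_2=\|f_n\|_2\to\|f\|_2=\|g\|_2$. For the last claim, translate competitors of the approximating sets into a fixed ball and apply the strong case. □

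## 4. The identifiability problem

Fix a compact set $C_0$ and a bounded open set $V\supset\partial C_0$ with $\mu(C_0\setminus V)>0$. Call an image *admissible* if it equals $1_{C_0}$ outside $V$. Let $B_0$ be a closed ball whose interior contains $C_0\cup\overline V$, and let $B_1$ be a closed ball of radius $\operatorname{diam}B_0$. Every image equivalent to an admissible one has a translate supported in $B_1$.

**Definition 1.** A *rival family* is a weakly closed set $\mathcal B$ of $[0,1]$-valued functions supported in $B_1$ which contains an equivalent of every admissible indicator.

We shall show that every rival family has a member close to $1_{C_0}$. Fix such a family $\mathcal B$.

The *label* of an image $f$ is the function $\lambda_f=\min(f,1-f)$. Write $f\approx g$ if $f\equiv g$ and, in addition,
$$\mu\{\lambda_f>t\}=\mu\{\lambda_g>t\}\quad\text{for all }t>0.$$
This relation passes to strong limits of images supported in a fixed ball.

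### 4.1. Interpoint distances and stripes

The next lemma obtains nonlinear information about a competitor from quadratic data. Its proof uses measures on blown-up patterns, as in Alberti and Müller (2001), and high-frequency localization in the spirit of Gérard (1991). The direction-averaged autocorrelation of stripes also appears in Knüpfer and Shi (2021).

**Lemma 1.** *Let $f$ be admissible and equal to constants $c_i\in(1/3,2/3)$ on disjoint closed balls $B(x_i,r)$, $1\le i\le N$. Put $\lambda_i=\min(c_i,1-c_i)$. There is $g\in\mathcal B$ with $g\approx f$ and with the following property. For $i<j$, every compact set containing almost all of*
$$A_{ij}(g)=\{x:\lambda_g(x)\in\{\lambda_i,\lambda_j\}\}$$
*contains two points at distance $|x_i-x_j|$.*

*Proof.* **Step 1: the striped sets.** Fix disjoint sets $Q_{ij}\subset B(0,r)$ of positive measure, for $i<j$. Call $x_i+Q_{ij}$ and $x_j+Q_{ij}$ *linked cells*. Give them the values $c_i,c_j$, the origins $x_i,x_j$, the common direction $(x_j-x_i)/|x_j-x_i|$, and a common period $\ell_{ij}\in(3,4)$.

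Divide the rest of $\{0<f<1\}$ into finitely many *plain cells*, on each of which $f$ is nearly constant. Give each a value $\theta\in(0,1)$ close to that constant, the period $1/\min(\theta,1-\theta)$, and any origin and direction. There is thus one period for each linked pair and one for each plain cell. Choose them so that their reciprocals, together with $1$, are linearly independent over $\mathbb Q$.

Replacing $f$ on each cell by the assigned value gives an admissible step image $F$. With the linked cells and their periods fixed, $F$ can be made arbitrarily close to $f$ uniformly. We keep $F$ fixed until Step 7.

Let $s_\theta$ be the $1$-periodic indicator of $[-\theta/2,\theta/2]$. Define an admissible indicator $F_h$ as follows. On a cell $E_a$ with value $\theta_a$, origin $o_a$, direction $u_a$ and period $\ell_a$, put
$$F_h(x)=s_{\theta_a}\!\left(\frac{(x-o_a)\cdot u_a}{h\ell_a}\right).$$
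Elsewhere put $F_h=F$. As $h\to0$ we have $F_h\to F$ weakly, and
$$\int F_h(x)F_h(x+hy)\,dx\to\int F^2+\sum_a\mu(E_a)\sum_{n\ne0}\hat s_{\theta_a}(n)^2e^{2\pi i n\,y\cdot u_a/\ell_a}.\tag{1}$$
All stripes and gaps have width at least $h$. Hence, for $|y|\le1$,
$$\int|F_h(x+hy)-F_h(x)|\,dx\to\sum_a\frac{2\mu(E_a)}{\ell_a}|y\cdot u_a|.\tag{2}$$

**Step 2: blowing up a competitor.** Choose $G_h\in\mathcal B$ with $G_h\equiv F_h$. Each $G_h$ is an indicator. Along a sequence $h\to0$, $G_h$ converges weakly to some $G\in\mathcal B$ with $G\equiv F$.

Let $B_2$ be a closed ball with $B_1$ in its interior. Let $\mathcal Z$ be the compact metrizable space of measurable functions $\mathbb R^d\to[0,1]$ with the weak-* topology. Push Lebesgue measure on $B_2$ forward under
$$x\mapsto\big(x,\;G_h(x+h\,\cdot)\big)\in B_2\times\mathcal Z.$$
A subsequence of these measures converges to a finite measure $\Lambda$ on pairs $(x,Z)$. Its first marginal is Lebesgue measure, and it is invariant under translations of $Z$. We use Lebesgue representatives, so that $Z(y)$ is a stationary field, continuous in $L^2(\Lambda)$.

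Let $Z_\eta$ be the average of $Z$ over $B(0,\eta)$. Before passing to the limit, the integral of $Z_\eta(1-Z_\eta)$ is half a radial average of $\int|G_h(x+hy)-G_h(x)|\,dx$ over $|y|\le2\eta$. Equivalence and (2) give $\int Z_\eta(1-Z_\eta)\,d\Lambda=O(\eta)$. Thus almost every $Z$ is an indicator.

Products of two averages of $Z$ against radial test functions also pass to the limit. Consequently, $\int Z(0)Z(y)\,d\Lambda$ has the same spherical means as the right side of (1). So the spectral measure of $Z$ gives mass $\int F^2$ to the origin. The rest of it lies on the spheres $|\xi|=2\pi n/\ell_a$, with the masses prescribed by (1).

**Step 3: almost every pattern consists of parallel slabs.** By (2), the spherical mean of $\int|Z(y)-Z(0)|\,d\Lambda$ is proportional to $|y|$ for $|y|\le1$. Hence the nonnegative quantity
$$|Z(y+e)-Z(y)|+|Z(y)-Z(y-e)|-|Z(y+e)-Z(y-e)|$$
vanishes for almost every $Z$, $y$ and $e$ with $|e|<1/2$.

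Fix such a $Z$ and an open ball $B$ of diameter one, and let $A=B\cap\{Z=1\}$. The function $y\mapsto\int1_A(y+e)1_A(y-e)\,de$ is continuous, and $Z=1$ almost everywhere on the set where it is positive. It is positive at the midpoint of any two density points of $A$, equal or not. The density points of $A$ in $B$ therefore form an open, midpoint-convex, and hence convex set.

The same holds for $B\cap\{Z=0\}$. These two disjoint convex sets fill $B$ up to a null set, so $Z$ is constant or the indicator of a half-space in $B$. As $B$ is arbitrary, the interfaces of $Z$ are whole hyperplanes at mutual distance at least one. Thus $Z(y)=z(y\cdot u)$ for a unit vector $u$ and a function $z:\mathbb R\to\{0,1\}$ whose jumps are at least one apart.

**Step 4: almost every pattern is periodic.** By Step 2, the spectrum of almost every $z$ lies in the discrete set $\bigcup_\ell(2\pi/\ell)\mathbb Z$, where $\ell$ runs over our periods. Since $z$ is bounded, $\hat z$ is a sum of point masses. Averaging the translates of $z$ by $\ell\mathbb Z$ gives an $\ell$-periodic function $z_\ell$ of locally bounded variation, and
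$$z=c+\sum_\ell z_\ell$$
for a constant $c$.

The numbers $1/\ell$ are rationally independent and the $z_\ell$ are Riemann integrable. By Weyl's equidistribution theorem, $c+\sum_\ell z_\ell(t_\ell)\in\{0,1\}$ for almost every $(t_\ell)\in\prod_\ell\mathbb R/\ell\mathbb Z$. A sum of two independent non-constant random variables has at least three points in its support. So at most one $z_\ell$ is non-constant.

Let $\Lambda_\ell$ be the restriction of $\Lambda$ to the non-constant patterns of period $\ell$. Comparing masses on spheres gives
$$\int|\hat z(n)|^2\,d\Lambda_\ell=\sum_{a:\ell_a=\ell}\mu(E_a)\,\hat s_{\theta_a}(n)^2,\qquad n\ne0,\tag{3}$$
where $\hat z(n)$ now denotes the $n$th Fourier coefficient.

**Step 5: the labels are preserved.** Let $\epsilon_p=\pm1$ be the jump of $z$ at a jump point $p\in\mathbb R/\ell\mathbb Z$. Multiplying (3) by $(2\pi n)^2$ shows that the following two measures on $\mathbb R/\ell\mathbb Z$, both of total mass zero, have the same Fourier coefficients:
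$$\int\sum_{p,q}\epsilon_p\epsilon_q\,\delta_{p-q}\,d\Lambda_\ell=\sum_{a:\ell_a=\ell}\mu(E_a)\,(2\delta_0-\delta_{\theta_a\ell}-\delta_{-\theta_a\ell}).\tag{4}$$

We claim that $\Lambda_\ell$-almost every $z$ has exactly two jumps per period. For a linked pair this holds because $\ell<4$, the number of jumps is even, and they are at least one apart.

For a plain cell, the restriction of (4) to $(0,\ell)$ is carried by $\{1,\ell-1\}$. Call the distance between consecutive jumps a *spacing*. We show that almost surely every spacing smaller than $\ell-1$ is an integer. Suppose this is known for spacings at most $m$; it is trivial for $m=1$. Two jumps at a distance in $(m,m+1)\cap(0,\ell-1)$ must then be consecutive, since otherwise their distance would be a sum of integer spacings. Every contribution to the left side of (4) on this interval is therefore negative. The right side vanishes there, so almost surely there is no such contribution. This completes the induction. Since $\ell$ is irrational, some spacing is at least $\ell-1$, and the claim follows.

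Let $\theta(Z)$ be the mean value of $z$. By the claim and (4), the image of $\Lambda_\ell$ under $\min(\theta,1-\theta)$ is
$$\sum_{a:\ell_a=\ell}\mu(E_a)\,\delta_{\min(\theta_a,1-\theta_a)}.$$
By stationarity and the weak convergence of $G_h$, the conditional mean of $\theta(Z)$ given $x$ is $G(x)$. The spectral mass at the origin gives
$$\int\theta(Z)^2\,d\Lambda=\int F^2=\int G^2.$$
Hence $\theta(Z)=G(x)$ almost everywhere. It follows that $G\approx F$, and that the first marginal of $\Lambda_{\ell_{ij}}$ is at most Lebesgue measure restricted to $A_{ij}(G)$.

**Step 6: the distances are preserved.** Fix $i<j$. Write $\ell=\ell_{ij}$, $Q=Q_{ij}$, and $x_j-x_i=tu$ with $t>0$ and $|u|=1$. Choose $\psi\in C_c^\infty(0,\infty)$ which equals one near $2\pi/\ell$ and vanishes near all the other radii $2\pi n/\ell_a$. Choose $\tilde\psi\in C_c^\infty(0,\infty)$ with $0\le\tilde\psi\le1$ and $\tilde\psi=1$ on $\operatorname{supp}\psi$. Put
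$$v_h=\psi(h|\nabla|)G_h,\qquad T_h=\tilde\psi(h|\nabla|)e^{-it|\nabla|}.$$

The value $v_h(x)$ is the integral of the pattern $G_h(x+h\,\cdot)$ against a fixed Schwartz function, and $v_h\to0$ in $L^2$ outside $B_2$. So, for bounded continuous $\zeta\ge0$,
$$\lim\int\zeta|v_h|^2=\int2|\hat z(1)|^2\zeta(x)\,d\Lambda_\ell\le\int_{A_{ij}(G)}\zeta .\tag{5}$$
Also $\lim\|v_h\|_2^2\le2\mu(Q)$, the total mass of $\Lambda_\ell$.

On the other hand, $\psi(h|\nabla|)F_h=v_h^++v_h^-+o(1)$ in $L^2$, where
$$v_h^\pm(x)=\sum_{m\in\{i,j\}}\frac{\sin\pi c_m}{\pi}\,1_{x_m+Q}(x)\,e^{\pm2\pi i(x-x_m)\cdot u/(h\ell)}.$$
For fixed $\xi$ we have $|Ru+\xi|-u\cdot(Ru+\xi)\to0$ as $R\to\infty$. Thus $T_h$ translates $v_h^\pm$ by $\pm tu$, up to $o(1)$ in $L^2$. Terms with opposite signs are asymptotically orthogonal. Since $G_h\equiv F_h$, we obtain
$$\langle T_hv_h,v_h\rangle\to\beta:=\frac2{\pi^2}\sin(\pi c_i)\sin(\pi c_j)\,\mu(Q)>0.\tag{6}$$

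Let $K$ be a compact set with no two points at distance $t$. Choose a continuous $\zeta:\mathbb R^d\to[0,1]$, equal to one on $K$, whose compact support has the same property. The convolution kernel of $T_h$ is
$$(2\pi h)^{-d}\int\tilde\psi(|\xi|)e^{i(x\cdot\xi-t|\xi|)/h}\,d\xi .$$
The gradient of the phase has norm at least $\big||x|-t\big|$. By repeated integration by parts, the kernel tends to zero uniformly on compact sets missing the sphere $|x|=t$. Hence $\langle T_h(\zeta v_h),\zeta v_h\rangle\to0$. As $\|T_h\|\le1$, (5) and (6) give
$$\beta\le2\lim\|(1-\zeta)v_h\|_2\|v_h\|_2\le2\sqrt{2\mu(Q)\,\mu(A_{ij}(G)\setminus K)}.\tag{7}$$

**Step 7: passage to the limit.** Let $F\to f$ uniformly. By Proposition 2, a subsequence of the corresponding images $G$ converges, strongly and almost everywhere, to some $g\in\mathcal B$ with $g\approx f$. The positive lower bound for $\mu(A_{ij}(G)\setminus K)$ in (7) does not depend on $F$. By the reverse Fatou lemma it holds for $g$ too. □

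### 4.2. Marked points

We now choose a smooth admissible image without local symmetries. By the Weierstrass theorem there is a polynomial $P$ with
$$P>\tfrac12\ \text{ on }C_0\setminus V,\qquad P<-\tfrac12\ \text{ on }B_0\setminus(C_0\cup V).$$
Take $m\ge\deg P$ and add to $P(y)$ a small nonzero multiple of $\sum_{j=1}^d\big(y_j^{m+4j}+y_j^{m+4j-3}\big)$. Then add a small constant so that $0$ is a regular value. The inequalities persist, and
$$P^2\circ\sigma\ne P^2\quad\text{for every isometry }\sigma\ne\mathrm{id}.\tag{8}$$
Indeed, suppose that $P\circ\sigma=\pm P$. The terms of degree $m+4d$ give $(\sigma y)_d=\pm y_d+b$. Those of degree $m+4d-1$ give $b=0$, and those of degree $m+4d-3$ then force both signs to be positive. Cancel the terms with $j=d$ and repeat for $j=d-1,\dots,1$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1/2]$, to $1$ on $[1/2,\infty)$, and to $1/2+t$ for $|t|\le1/4$. Put $\rho=\chi\circ P$ on $B_0$ and $\rho=0$ elsewhere. This image is smooth and admissible. The set
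$$U=\{\lambda_\rho>1/3\}=\{x\in B_0:|P(x)|<1/6\}$$
is a non-empty open subset of $V$ with null boundary, and $\lambda_\rho=1/2-|P|$ on $\overline U$.

**Lemma 2.** *There is a constant $M$, depending only on $\rho$, with the following property. For any distinct $x_1,\dots,x_N\in U$ there are a smooth $g\in\mathcal B$ with $g\approx\rho$ and a compact set $\Gamma\subset B_1$ such that:*

*(a) for $i<j$, there are two points of $\Gamma$ at distance $|x_i-x_j|$ at which $\lambda_g$ takes values in $\{\lambda_\rho(x_i),\lambda_\rho(x_j)\}$;*

*(b) $\sum_{y\in\Gamma}|\nabla g(y)|^2\le MN$, where the sum means the supremum of its finite partial sums.*

*Proof.* Fix a smooth cutoff $0\le\varphi\le1$, equal to one on $B(0,1)$ and supported in $B(0,2)$. For small $r$ put
$$f_r=\rho+p_r,\qquad p_r(x)=\sum_i\varphi\Big(\frac{x-x_i}r\Big)\big(\rho(x_i)-\rho(x)\big).$$
Lemma 1 gives $g_r\in\mathcal B$ with $g_r\approx f_r$, and $g_r$ is smooth. Choose a sequence $r\to0$ along which $g_r\to g$ strongly and the sets $\Gamma_r=B_1\cap\{\nabla g_r=0\}$ converge in Hausdorff distance to a set $\Gamma$. Then $g\in\mathcal B$ and $g\approx\rho$, so $g$ is smooth.

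The gradient of a smooth function vanishes almost everywhere on each level set. So the compact set $\Gamma_r\cap A_{ij}(g_r)$ contains almost all of $A_{ij}(g_r)$, and hence contains two points at distance $|x_i-x_j|$. This will give (a) once we know that $g_r\to g$ uniformly.

Split $g_r=g_r^{\rm lo}+g_r^{\rm hi}$ according to whether the frequency satisfies $|\xi|\le r^{-1/2}$ or not. The constants $c$ below depend only on $\rho$. We have $|\hat p_r|\le cNr^{d+1}$, and $\hat\rho$ decays rapidly. Equivalence and the Cauchy–Schwarz inequality on spheres give, for $R\geq1$,
$$\int_{R<|\xi|\le r^{-1/2}}|\xi||\hat g_r|\,d\xi\le \frac cR+cNr^{(d+1)/2}.$$
Since $\hat g_r\to\hat g$ uniformly, it follows that
$$\nabla g_r^{\rm lo}\to\nabla g\quad\text{uniformly}.\tag{9}$$

For the high frequencies, use the Hilbert norm
$$\|v\|_{(r)}^2=r^{-d-2}\int\big(|r\xi|^{d+1}+|r\xi|^{d+3}\big)|\hat v(\xi)|^2\,d\xi .$$
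The support of $p_r$ has measure at most $cNr^d$, and $|\partial^\alpha p_r|\le c_\alpha r^{1-|\alpha|}$. Bounding the bracket by $2(1+|r\xi|^2)^{d+2}$ gives $\|p_r\|_{(r)}^2\le cN$. The high-frequency part of $\rho$ has norm $o(1)$. By equivalence,
$$\limsup\|g_r^{\rm hi}\|_{(r)}^2\le cN.\tag{10}$$

For unit vectors $e,e'$, the functionals $v\mapsto\partial_ev(y)$ and $v\mapsto\partial_{e'}v(y')$ have, up to a fixed factor, the inner product
$$\int\frac{(e\cdot\xi)(e'\cdot\xi)}{|\xi|^{d+1}+|\xi|^{d+3}}\,e^{i(y-y')\cdot\xi/r}\,d\xi .$$
The fraction is integrable, so their norms equal a finite constant independent of $r$. With (9) and (10), this bounds $\nabla g_r$ uniformly. Hence $g_r\to g$ uniformly, and (a) follows.

By the Riemann–Lebesgue lemma, the functionals are asymptotically orthogonal when $y$ and $y'$ stay apart. Take distinct $y_1,\dots,y_n\in\Gamma$ and points $y_{m,r}\in\Gamma_r$ converging to them. By (9), $\nabla g_r^{\rm hi}(y_{m,r})\to-\nabla g(y_m)$. Bessel's inequality and (10) give $\sum_m|\nabla g(y_m)|^2\le cN$ in the limit, which is (b). □

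### 4.3. From distances to an isometry

The role of quadrics in the rigidity of bipartite frameworks goes back to Bolker and Roth (1980). We need the following elementary form.

**Lemma 3.** *Let $(a_i)$ and $(b_j)$ be finite families in $\mathbb R^d$, neither contained in the zero set of a nonzero polynomial of degree at most two. If points $a_i',b_j'\in\mathbb R^d$ satisfy $|a_i'-b_j'|=|a_i-b_j|$ for all $i,j$, then one isometry maps every $a_i$ to $a_i'$ and every $b_j$ to $b_j'$.*

*Proof.* By polarization, $(a_i-a_1)\cdot(b_j-b_1)=(a_i'-a_1')\cdot(b_j'-b_1')$. This matrix has rank $d$, so the vectors $b_j'-b_1'$ span $\mathbb R^d$. Every linear relation among the $a_i-a_1$ therefore holds among the $a_i'-a_1'$, and $a_i'=\sigma a_i$ for an affine map $\sigma$. The polynomial $|\sigma x-b_j'|^2-|x-b_j|^2$ vanishes at all the $a_i$, hence identically. So $\sigma$ is an isometry and $\sigma b_j=b_j'$. □

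**Proposition 3.** *Every rival family contains an image $g$ with $d_\mu(g,1_{C_0})\le2\mu(V)$.*

*Proof.* Put $q=\binom{d+2}2$. Choose $x_1,x_2,\ldots\in U$ such that:

- their empirical measures converge to the uniform law on $U$;
- the labels $\lambda_i=\lambda_\rho(x_i)$ are distinct, and so are the distances $|x_i-x_j|$, $i<j$;
- no $q$ of them are zeros of a nonzero polynomial of degree at most two.

An independent uniform sample has these properties almost surely.

Apply Lemma 2 to the first $N$ points, obtaining $g_N$ and $\Gamma_N$. All $g_N$ have the Sobolev norms of $\rho$. Along a subsequence they converge in $C^1$ to a smooth $g\in\mathcal B$ with $g\approx\rho$. For an isometry $\sigma$, put
$$H_\sigma=\{x\in\overline U:\lambda_g(\sigma x)=\lambda_\rho(x)\}.$$
We shall show that $H_\sigma=\overline U$ for some $\sigma$. Fix a small $\varepsilon>0$.

**Step 1: a graph with few vertices and many edges.** As $\eta\downarrow0$, the compact sets
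$$J_\eta=\{\lambda_g(y):|\nabla g(y)|\le2\eta\}+[-\eta,\eta]$$
decrease to a null set, by Sard's theorem. The law of $\lambda_\rho$ on $U$ is absolutely continuous, since $P$ is a non-constant polynomial. So we can fix $\eta$ such that, for large $N$, at most $\varepsilon N$ indices $i\le N$ have $\lambda_i\in J_\eta$. Discard these indices.

For large $N$, if $i$ remains and $\lambda_{g_N}(y)=\lambda_i$, then $|\nabla g_N(y)|>\eta$. By Lemma 2(b), at most $LN$ points of $\Gamma_N$ carry a remaining label, where $L=M/\eta^2$. Discard also the indices whose label is carried by more than $L/\varepsilon$ points of $\Gamma_N$. There are at most $\varepsilon N$ of these.

Take as vertices the points of $\Gamma_N$ carrying a surviving label, and let $i(y)$ be the index of the vertex $y$. Only $O(N)$ pairs of vertices share an index, and the distances $|x_i-x_j|$ are distinct. By Lemma 2(a), for large $N$ and at least $(1-5\varepsilon)N^2$ ordered pairs $(i,j)$, there are vertices with indices $i$ and $j$ at distance $|x_i-x_j|$. Draw one such edge for each of the corresponding unordered pairs.

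**Step 2: boundedly many isometries account for most edges.** Say that $\sigma$ *captures* an edge if $\sigma x_{i(y)}=y$ at both its ends. We claim that, in any subgraph with at least $\varepsilon N^2$ edges, some isometry captures at least $cN^2$ edges. Here $N$ is large and $c>0$ is independent of $N$.

We count as in Kővári et al. (1954). By two applications of Jensen's inequality, a graph with $v$ vertices and $m$ edges admits at least $v^{2n}(2m/v^2)^{n^2}$ homomorphisms from the complete bipartite graph $K_{n,n}$. Take $n=q+1$, and add isolated vertices so that $v=\lceil LN\rceil$. This gives at least $c'N^{2q+2}$ homomorphisms, with $c'>0$.

Only $O(N^{2q+1})$ of them repeat an index. For each of the others, Lemma 3 gives an isometry capturing all its edges, and this isometry is determined by the first $q$ vertices on each side. By the pigeonhole principle, some choice of those $2q$ vertices has at least $2cN^2$ completions. The last two vertices of each completion form a captured edge, which proves the claim.

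Remove captured edges repeatedly. We obtain isometries $\sigma_{1,N},\dots,\sigma_{k,N}$, with $k$ independent of $N$, which capture all but $\varepsilon N^2$ edges. Each maps a point of $B_0$ into $B_1$, so we may assume that $\sigma_{m,N}\to\sigma_m$.

Since $g_N\to g$ uniformly, the pairs $(x_i,x_j)$ corresponding to captured edges eventually lie in any given neighbourhood of the compact set $\bigcup_mH_{\sigma_m}\times H_{\sigma_m}$. Convergence of the empirical measures gives
$$(\mu\otimes\mu)\Big(\bigcup_mH_{\sigma_m}\times H_{\sigma_m}\Big)\ge(1-7\varepsilon)\mu(U)^2.\tag{11}$$

**Step 3: there is room for only one isometry.** If $\sigma\ne\tau$, then $P^2\circ\sigma^{-1}=P^2\circ\tau^{-1}$ on $\sigma H_\sigma\cap\tau H_\tau$. This intersection is null by (8). Moreover, almost all of $\sigma H_\sigma$ lies in $\{\lambda_g>1/3\}$, which has measure $\mu(U)$ because $g\approx\rho$. Hence
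$$\sum_\sigma\mu(H_\sigma)\le\mu(U).$$
Together with (11), this gives a $\sigma$ with $\mu(H_\sigma)\ge(1-7\varepsilon)\mu(U)$. At most one isometry has $\mu(H_\sigma)>\mu(U)/2$, so the same $\sigma$ works for all small $\varepsilon$. As $H_\sigma$ is closed, it equals $\overline U$.

**Step 4: recovering the set.** Put $\tilde g=g\circ\sigma$. The open set $\{\lambda_{\tilde g}>1/3\}$ contains $U$ and has the same measure, so it lies in $\overline U$. Thus
$$\{\tilde g=1/2\}=\{\rho=1/2\}=B_0\cap\{P=0\}.$$
Near any point of this hypersurface, $|\tilde g-1/2|=|P|$ and $\nabla P\neq0$. Smoothness forces $\tilde g-1/2=\pm P$ there, with the same sign on both sides. The sign of $(\tilde g-1/2)/(\rho-1/2)$ therefore extends to a locally constant function on $\mathbb R^d$, and it is positive far from the origin.

So $\{\tilde g>1/2\}$ equals $C'=\{\rho>1/2\}$, and
$$\|\tilde g-1_{C'}\|_1=\int\lambda_{\tilde g}=\int\lambda_\rho\le\mu(V)/2.$$
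Since $C'\triangle C_0\subset V$, the proposition follows. □

We can now prove the main result.

**Theorem 1.** *Let $d\ge2$.*

*(a) The sets which are identifiable among all measurable sets form a dense $G_\delta$ subset of $(\mathcal X,d_{HH})$.*

*(b) Let $\Omega\subset\mathbb R^d$ be non-empty, bounded and open. The identifiable subsets of $\Omega$ form a dense $G_\delta$ in the space of its measurable subsets of positive measure, modulo null sets, with the metric $\mu(C\triangle D)$. Competitors are not required to lie in $\Omega$.*

*Proof.* We first show that, for $C_0$ and $V$ as above,
$$\text{there is a measurable }C\text{ with }C\triangle C_0\subset V\text{ and }\omega(C)\le4\mu(V).\tag{12}$$
Consider the $[0,1]$-valued functions $g$ supported in $B_1$ with $d_\mu(g,1_{C_0})\ge3\mu(V)$. They form a weakly closed family, because
$$\|g-1_{\sigma C_0}\|_1=\int g+\mu(C_0)-2\int_{\sigma C_0}g$$
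is weakly continuous for each $\sigma$. By Proposition 3 this is not a rival family. Hence some admissible indicator $1_C$ has all its equivalents within $3\mu(V)$ of $1_{C_0}$. The triangle inequality gives (12).

Both spaces are completely metrizable. By Propositions 1 and 2, the set $\{\omega<\varepsilon\}$ is open in each of them. By Baire's theorem it suffices to show that it is dense for every $\varepsilon>0$.

For (b), approximate a given set in measure by a finite union of closed cubes $C_0\subset\Omega$. Then apply (12) with a thin neighbourhood $V\subset\Omega$ of $\partial C_0$.

For (a), take $C_0\in\mathcal X$ and let $V$ be the open $\eta$-neighbourhood of $\partial C_0$. Then $\mu(V)\to0$ as $\eta\to0$. Take $C$ from (12), and let $C'$ be the union of the closed cubes of a fine grid in which $C$ has density greater than $1/2$. Next to each point of a fixed finite $\eta$-net of $\partial C_0$, modify $C'$ by including one cube and excluding an adjacent one.

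As the mesh tends to zero, $C'\to C$ in measure. For a fine enough grid we therefore have $\omega(C')<5\mu(V)$, by Proposition 2, and $d_{HH}(C',C_0)\le6\eta$. Rescale $C'$ to diameter one. The scale factor tends to one as $\eta\to0$, so this gives members of $\mathcal X$ tending to $C_0$ along which $\omega\to0$. □

**Remark 1.** Reconstruction is continuous at every bounded identifiable set $C$. Suppose that the sets $D_n$ have bounded diameters, that $\mu(D_n)\to\mu(C)$, and that $Y_{D_n}\to Y_C$ in law. After translation into a fixed ball, any weak limit of $1_{D_n}$ is equivalent to $1_C$. It is thus the indicator of a copy of $C$, and the convergence is strong. Hence $d_\mu(1_{D_n},1_C)\to0$. This is a qualitative counterpart, for the inverse map, of the continuity result in Theorem 1 of BCP.

## 5. An application to ellipses and spheroids

Theorem 1 does not name any identifiable set. We now combine Proposition 2 with an energy comparison to obtain some. In the plane, the variational idea is the one used for Kirchhoff's elliptical vortices by Wan (1986) and Tang (1987).

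**Theorem 2.** *For each $d\ge2$ there is $\varepsilon_d>0$ such that every solid ellipsoid in $\mathbb R^d$ with semi-axes $(a,b,\dots,b)$ and $1\le a/b<1+\varepsilon_d$ is identifiable among all measurable sets.*

*Proof.* Let $B$ be the unit ball. Normalize all sets to have volume $\mu(B)$ and centroid $0$. Let $\mathcal N$ be the Newtonian kernel, with $-\Delta\mathcal N=\delta_0$; it is logarithmic for $d=2$. The law of $Y_D$ determines
$$I(D)=\int_D|x|^2\,dx=\tfrac12\mu(D)\,\mathbb EY_D^2,\qquad W(D)=\int_D\int_D\mathcal N(x-y)\,dx\,dy .$$

**Step 1: comparison among ellipsoids.** Let $E$ have squared semi-axes $b_i$, so that $\prod b_i=1$, and put $\Pi(s)=\prod(b_i+s)$. The classical formula for the potential inside $E$, in principal coordinates, is
$$(\mathcal N*1_E)(x)=c_d+\frac14\int_0^\infty\Big[\Big(1-\sum_i\frac{x_i^2}{b_i+s}\Big)\Pi(s)^{-1/2}-(1+s)^{-d/2}\Big]ds,$$
where $c_d$ depends only on $d$; see, e.g., Di Fratta (2016) for $d\geq3$. Integration gives
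$$I(E)=\frac{\mu(B)}{d+2}\sum_ib_i,\qquad W(E)=W(B)+\frac{\mu(B)}{d+2}\int_0^\infty\big[\Pi(s)^{-1/2}-(1+s)^{-d/2}\big]ds.\tag{13}$$

Fix $s>0$ and minimize $\Pi(s)$ with the sum and product of the $b_i$ prescribed. Suppose three of them satisfy $b_1<b_2\le b_3$. Slightly decreasing the linear coefficient of $(t-b_1)(t-b_2)(t-b_3)$ leaves three positive roots with the same sum and product, and decreases $\Pi(s)$. So at a minimum all the $b_i$ except the largest are equal.

Such ellipsoids have $(b_i)=(e^{(d-1)\tau},e^{-\tau},\dots,e^{-\tau})$ with $\tau\ge0$, and $I$ increases strictly with $\tau$. Write $W=\Phi(I)$ along this family. We have shown that
$$W(E)\le\Phi(I(E)),\quad\text{with equality only for members of this family}.\tag{14}$$
Expanding (13) at $\tau=0$, with $\kappa=d(d-1)\mu(B)/(d+2)$, gives
$$\frac{dI}{d\tau}=\kappa\tau+O(\tau^2),\qquad \frac{dW}{d\tau}=-\frac{2\kappa\tau}{d(d+2)}+O(\tau^2).$$
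Therefore
$$\Phi'(I)\to-\frac2{d(d+2)}\quad\text{as }I\downarrow I(B).\tag{15}$$

**Step 2: comparison of a competitor with an ellipsoid.** Let $E_n\to B$ belong to this family, and let $1_{D_n}\equiv1_{E_n}$. It suffices to show that $D_n$ is congruent to $E_n$ for large $n$. We drop the index.

The ball is identifiable, so Proposition 2 gives $\mu(D\triangle B)\to0$. The essential diameter of $D$ tends to $2$, so $D\subset B(0,1+o(1))$ up to a null set.

Choose a positive symmetric matrix $A$ of determinant one such that $A^{-1}D$ has a scalar matrix of second moments. Then $A\to\mathrm{Id}$. Put
$$E'=AB,\qquad u=1_{A^{-1}D}-1_B,\qquad\eta^2=\int(|z|^2-1)u=\int\big||z|^2-1\big|\,|u| .$$
We have $\eta\to0$ and
$$\int u=0,\qquad\int zu=0,\qquad\int z_iz_ju=\delta_{ij}\eta^2/d.\tag{16}$$
In particular,
$$I(D)-I(E')=(1+o(1))\eta^2.\tag{17}$$
With $\Psi(z)=(\mathcal N*1_{E'})(Az)$,
$$W(D)-W(E')=2\int\Psi u+\iint\mathcal N(A(z-z'))u(z)u(z')\,dz\,dz'.$$

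On $B$, the function $\Psi$ is a quadratic polynomial whose Hessian tends to $-\mathrm{Id}/d$. The gradients $\nabla\Psi$ are equicontinuous, so on the rest of the support of $u$ the function $\Psi$ differs from that polynomial by $o(|z|-1)$. By (16), the first term equals $-(1/d+o(1))\eta^2$.

For the second term, split $u=u_1+u_2$, where $u_2$ is the part in $|z|<1-\delta$. Then $\|u_2\|_1\le\eta^2/\delta$. Also $\int|\mathcal N(A(z-z'))|\,|u(z')|\,dz'\to0$ uniformly for bounded $z$. Let $\delta\to0$ so slowly that $\eta/\delta\to0$ and the terms involving $u_2$ are $o(\eta^2)$.

For $e\in S^{d-1}$, let $m_+(e)$ and $m_-(e)$ be the integrals of $|u_1(re)|r^{d-1}$ over $r>1$ and $r<1$. Put $v=m_+-m_-$. Since $|u|\le1$, rearranging each radial section towards $r=1$ gives
$$\|v\|_2^2\le\|m_+\|_2^2+\|m_-\|_2^2\le(1+o(1))\eta^2.$$
For the radii in question, $\mathcal N(A(re-r'e'))-\mathcal N(e-e')$ tends to zero uniformly away from $e=e'$. It is bounded by a multiple of $1+|\mathcal N(e-e')|$, which is integrable on the sphere. By Schur's test, the second term equals
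$$\iint\mathcal N(e-e')v(e)v(e')\,de\,de'+o(\eta^2).$$

This kernel acts on spherical harmonics of degree $k\ge1$ with eigenvalue $1/(2k+d-2)$. By (16), $u$ annihilates the harmonic polynomials of degree at most two. The components of $v$ in those degrees are thus $O(\eta^2/\delta)=o(\eta)$. Consequently,
$$W(D)-W(E')\le\Big(-\frac1d+\frac1{d+4}+o(1)\Big)\eta^2.\tag{18}$$

**Step 3: conclusion.** Since $1_D\equiv1_E$, we have $W(D)=\Phi(I(D))$. By (14), (15) and (17),
$$W(D)-W(E')\ge\Phi(I(D))-\Phi(I(E'))=\Big(-\frac1d+\frac1{d+2}+o(1)\Big)\eta^2.$$
For large $n$ this is compatible with (18) only if $\eta=0$. Then $D=E'$ up to a null set, and equality holds in (14). So $E'$ is the member of the family with $I(E')=I(E)$, and it is congruent to $E$. □

## 6. Discussion

Theorem 1 shows that, in the two spaces considered, the sets for which the interpoint distance distribution loses information are exceptional in the sense of category. The examples of Mallows and Clark show that exceptions do occur. The same conclusion holds for any descriptor equivalent to $k_{1_C}$, such as the direction-averaged scattering intensity or the heat content $t\mapsto\langle e^{t\Delta}1_C,1_C\rangle$.

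The stripes in Lemma 1 have large perimeter. Theorem 1 therefore makes no claim about typical members of a class with a boundary bound, such as the class $\mathcal C_1$ of BCP, or about typical convex bodies. Theorem 2 does give smooth convex examples, but $\varepsilon_d$ is not explicit, and the argument does not cover ellipses of large eccentricity.
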